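# Short Convergence Proofs for Preconditioned Gossip over Directed Graphs

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When training data is spread over $n$ devices, a common model has to be fitted by passing messages between neighbours. The task is

$$\min_{\theta\in\mathbb R^d}\ \sum_{i=1}^n\Big[f_i(\theta)+\frac\sigma2\|\theta\|^2\Big],\tag{1}$$

where $\sigma>0$ and the loss $f_i$ is convex, $L$-smooth and known only to device $i$. One-way links make the gossip matrix asymmetric. Islamov [2022] handles this by preconditioning gradient steps on the dual problem, which gives DiPGD for averaging and DiP2GD for (1).

We take the main theorem of that paper to be the linear convergence of DiP2GD (its Theorem 5.3), together with the version for averaging (its Theorem 4.3). We prove both with the original hypotheses, stepsizes and rates. After two optimality conditions are subtracted, the proof is one line:

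$$\|e^+\|^2\le\|e^++s\|^2=\langle e-u,e-u\rangle\le\langle e-u,e\rangle\le(1-\eta\alpha)\|e\|^2 .$$

Here $e,e^+$ are consecutive errors, $u$ comes from the gradient step and $s$ from the proximal step. The complete argument is in Appendix A.

The same line, read in expectation, proves both stochastic theorems of that paper. A telescoping sum replaces its longest proof, for Halpern iteration, where we also correct a constant. Finally, a separate short argument shows that DiP2GD converges linearly for every condition number, which the original analysis leaves open.

## 2 Literature overview

The contraction factor is known in monotone operator theory. Ryu et al. [2019, Fact 7] obtain it geometrically for a forward step, and Briceño-Arias and Pustelnik [2021, Proposition 3] treat forward-backward steps analytically. Loizou et al. [2021] and Beznosikov et al. [2023] cover stochastic steps under expected co-coercivity.

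The simplest earlier proof we know is the standard one, which Islamov follows. It shows that the solution is a fixed point and that the proximity operator is non-expansive, and transfers the latter property block by block to the relevant seminorm. It then expands a square, collects a coefficient $\eta(2-\eta\beta)$, and bounds it after a sign check.

Our proof needs no non-expansiveness lemma, block formula for the proximity operator, or coefficient estimate. It uses co-coercivity in the form $\langle e-u,u\rangle\ge0$, a classical description of firm non-expansiveness [Bauschke and Combettes, 2017, Chapter 4]. **For the main theorem the gain is modest: it lies in length and prerequisites, and the mechanism is not new.** If one counts only active inequalities and discarded squares, as Berg Thomsen et al. [2026] do, our proof ties with the standard one at three and one.

For Halpern iteration, Islamov adapts the nonlinear argument of Lieder [2021]. We use instead the classical fact that the Halpern iterates of a linear map are its Cesàro means (see Wittmann [1992]), and the telescoping sum from the mean ergodic theorem.

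Our last result adapts the proximal Polyak–Łojasiewicz argument of Karimi et al. [2016]. Descent with an asymmetric positive definite matrix is familiar from matrix splitting [Luo and Tseng, 1992]. Pang [2018] proves linear convergence of a different dual method on directed graphs.

## 3 Dual reformulation

Let $n\ge2$, and let the gossip matrix $\mathbf W\in\mathbb R^{n\times n}$ satisfy $\operatorname{Ker}\mathbf W=\operatorname{Ker}\mathbf W^\top=\operatorname{Span}(\mathbb 1)$. Let $\Pi$ be the orthogonal projector onto $\mathbb 1^\perp$, so that $\Pi\mathbf W=\mathbf W$. For symmetric $\mathbf Q\succeq0$ write $\langle X,Y\rangle_{\mathbf Q}=\operatorname{tr}(X^\top\mathbf QY)$ and $\|X\|_{\mathbf Q}^2=\langle X,X\rangle_{\mathbf Q}$. We omit the subscript when $\mathbf Q=\mathbf I$.

Following Hendrikx et al. [2019], Islamov splits each device into a computation node and a communication node, joined by an edge of weight $\tau>0$. The dual problem is

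$$\min_{\Lambda\in\mathbb R^{2n\times d}}F(\Lambda):=\psi(\Lambda)+\tfrac12\|\Lambda\|_{\mathbf H}^2,\qquad \psi(\Lambda)=\sum_{i=1}^n\Big[f_i^*(\tau\lambda_i)-\frac{\tau^2}{2L}\|\lambda_i\|^2\Big],\tag{2}$$

where $\lambda_i$ is row $i$ of $\Lambda$ and

$$\mathbf H=\mathbf A^\top\Sigma^{-1}\mathbf A,\qquad \mathbf A=\begin{pmatrix}\tau\mathbf I&0\\-\tau\mathbf I&\mathbf W\end{pmatrix},\qquad \Sigma=\operatorname{diag}(L\mathbf I,\sigma\mathbf I).$$

The function $\psi$ is proper, closed and convex, since each $f_i^*$ is proper, closed and $1/L$-strongly convex. The preconditioner and its associated matrices are

$$\mathbf P=\operatorname{diag}\big(\mathbf I,(\mathbf W^\top)^\dagger\big),\qquad \mathbf M=\mathbf P\mathbf P^\dagger=\operatorname{diag}(\mathbf I,\Pi),\qquad \mathbf K=\mathbf P\mathbf H.$$

As $\psi$ ignores the last $n$ rows, every subgradient $S$ of $\psi$ vanishes there. Hence

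$$\mathbf PS=\mathbf MS=S.\tag{3}$$

## 4 Pure averaging case

### 4.1 Convergence of DiPGD

DiPGD iterates $\Lambda^{k+1}=T\Lambda^k$ in $\mathbb R^{n\times d}$, with $T=\mathbf I-\eta\mathbf W$. In this section $\Lambda^*$ is any solution of $\mathbf W\Lambda^*=0$.

**Assumption 4.1.** There are $\alpha,\beta>0$ such that, for all $X$,

$$\text{strong monotonicity: }\ \langle X,\mathbf WX\rangle\ge\alpha\|X\|_\Pi^2,\qquad \text{co-coercivity: }\ \|\mathbf WX\|^2\le\beta\langle X,\mathbf WX\rangle.$$

**Theorem 4.2** (Islamov's Theorem 4.3). *Under Assumption 4.1, DiPGD with $0<\eta\le1/\beta$ satisfies*

$$\|\Lambda^k-\Lambda^*\|_\Pi^2\le(1-\eta\alpha)^k\|\Lambda^0-\Lambda^*\|_\Pi^2.$$

*Proof.* This is the line from the introduction with $s=0$; see Appendix A. □

### 4.2 Halpern iteration

The anchored method is $\Lambda^{k+1}=\frac1{k+2}\Lambda^0+\frac{k+1}{k+2}T\Lambda^k$.

**Theorem 4.3** (Islamov's Theorem 4.4, corrected). *Under co-coercivity alone, and for $0<\eta\le1/\beta$,*

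$$\|\Lambda^k-T\Lambda^k\|^2\le\frac{4\|\Lambda^0-\Lambda^*\|_\Pi^2}{(k+1)^2}.$$

*The constant $4$ is optimal.*

*Proof.* The residual telescopes; see Appendix C. □

**Remark 4.4.** The original statement has constant $2$, although its proof arrives at $4$. The constant $2$ fails on the directed ring with six nodes.

### 4.3 Stochastic updates

SDiPGD iterates $\Lambda^{k+1}=\Lambda^k-\eta\mathbf W_k\Lambda^k$ with independent random matrices $\mathbf W_k$ of mean $\mathbf W$.

**Theorem 4.5** (Islamov's Theorem 4.7). *Suppose that $\mathbf W$ is strongly monotone as above, that $\mathbf W_k\mathbb 1=0$, and that $\mathbb E\|\mathbf W_kX\|_\Pi^2\le\bar\beta\langle X,\mathbf WX\rangle$ for all $X$. Then, for $0<\eta\le1/\bar\beta$,*

$$\mathbb E\|\Lambda^k-\Lambda^*\|_\Pi^2\le(1-\eta\alpha)^k\|\Lambda^0-\Lambda^*\|_\Pi^2.$$

*Proof.* See Appendix B, which also checks that the original hypotheses imply these. □

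## 5 General problem

Let $\Lambda^*$ minimize (2).

### 5.1 Convergence of DiP2GD

DiP2GD iterates $\Lambda^{k+1}=\operatorname{prox}_{\eta\psi}(\Lambda^k-\eta\mathbf K\Lambda^k)$.

**Assumption 5.1.** There are $\alpha,\beta>0$ such that, for all $X$,

$$\text{strong monotonicity: }\ \langle X,\mathbf KX\rangle_{\mathbf M}\ge\alpha\|X\|_{\mathbf M}^2,\qquad \text{co-coercivity: }\ \|\mathbf KX\|_{\mathbf M}^2\le\beta\langle X,\mathbf KX\rangle_{\mathbf M}.$$

**Theorem 5.2** (main theorem; Islamov's Theorem 5.3, indexed as in its restatement E.1). *Under Assumption 5.1, DiP2GD with $0<\eta\le1/\beta$ satisfies*

$$\|\Lambda^{k+1}-\Lambda^*\|_{\mathbf M}^2\le(1-\eta\alpha)\|\Lambda^k-\Lambda^*\|_{\mathbf M}^2.$$

*Proof.* Subtract the optimality conditions of $\Lambda^{k+1}$ and $\Lambda^*$; see Appendix A. □

### 5.2 Splitting communication and computation

SDiP2GD uses the variables $Y=\hat{\mathbf A}\Lambda$, where $\hat{\mathbf A}=\operatorname{diag}(\mathbf I,\mathbf W)$. Put $Y^*=\hat{\mathbf A}\Lambda^*$ and $\mathbf G=\mathbf G_1+\mathbf G_2$, with

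$$\mathbf G_1=\begin{pmatrix}\tau^2(\sigma^{-1}+L^{-1})\mathbf I&-\tau\sigma^{-1}\mathbf I\\0&0\end{pmatrix},\qquad \mathbf G_2=\frac1\sigma\begin{pmatrix}0&0\\-\tau\mathbf W&\mathbf W\end{pmatrix}.$$

Each step independently draws $\tilde{\mathbf G}=\mathbf G_1/p$ with probability $p\in(0,1)$, and $\tilde{\mathbf G}=\mathbf G_2/(1-p)$ otherwise. It then sets $Y^{k+1}=\operatorname{prox}_{\eta\psi}(Y^k-\eta\tilde{\mathbf G}Y^k)$.

**Theorem 5.3** (Islamov's Theorem 5.5, in the variables and indices of its proof). *Suppose that, for all $X,Y$,*

$$\langle X,\mathbf GX\rangle\ge\alpha\|X\|_{\mathbf M}^2,\qquad \mathbb E\|\tilde{\mathbf G}Y-\mathbf GY^*\|_{\mathbf M}^2\le\bar\beta\langle Y-Y^*,\mathbf G(Y-Y^*)\rangle.\tag{4}$$

*Then, for $0<\eta\le1/\bar\beta$,*

$$\mathbb E\big[\|Y^{k+1}-Y^*\|_{\mathbf M}^2\,\big|\,Y^k\big]\le(1-\eta\alpha)\|Y^k-Y^*\|_{\mathbf M}^2.$$

*Proof.* See Appendix B. □

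### 5.3 DiP2GD converges for every condition number

Islamov's spectral analysis indicates that Assumption 5.1 can fail when $L/\sigma$ is large. Linear convergence needs no such analysis. It is enough that

$$y^\top\mathbf Wy>0\quad\text{for all nonzero }y\perp\mathbb 1.\tag{5}$$

This holds for the Laplacian of any balanced, strongly connected graph with positive weights, because then $y^\top\mathbf Wy=\frac12\sum_{i\ne j}|\mathbf W_{ij}|(y_i-y_j)^2$. Taking extrema over nonzero $V$ with $\mathbf MV=V$, define

$$\gamma=\min_V\frac{\langle V,\mathbf PV\rangle}{\|V\|^2_{\mathbf H^\dagger}},\qquad \ell=\max_V\frac{\|\mathbf PV\|_{\mathbf H}^2}{\langle V,\mathbf PV\rangle}.$$

**Theorem 5.4.** *Under (5) we have $0<\gamma\le\ell<\infty$, and DiP2GD with $0<\eta\le1/\ell$ satisfies*

$$F(\Lambda^{k+1})-F(\Lambda^*)\le(1-\eta\gamma)\big(F(\Lambda^k)-F(\Lambda^*)\big),\qquad k\ge1.$$

*Proof.* See Appendix D. □

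This complements Theorem 5.2, whose constants and error measure are different.

## 6 Future work

Theorem 5.4 is deterministic and unaccelerated. A version for SDiP2GD would be useful, since (4) forces the restrictive condition $\mathbf GY^*=0$ (Remark B.1).

## A Convergence of DiP2GD and DiPGD

**Proof of Theorem 5.2.** The optimality conditions of the proximal step and of (2) give $S\in\partial\psi(\Lambda^{k+1})$ and $S^*\in\partial\psi(\Lambda^*)$ with

$$\Lambda^{k+1}+\eta S=\Lambda^k-\eta\mathbf K\Lambda^k,\qquad S^*=-\mathbf H\Lambda^*\overset{(3)}=-\mathbf K\Lambda^*.$$

Put $e=\Lambda^k-\Lambda^*$, $e^+=\Lambda^{k+1}-\Lambda^*$, $u=\eta\mathbf Ke$ and $s=\eta(S-S^*)$. Then $e^++s=e-u$, and

$$\|e^+\|_{\mathbf M}^2\le\|e^++s\|_{\mathbf M}^2=\langle e-u,e-u\rangle_{\mathbf M}\le\langle e-u,e\rangle_{\mathbf M}\le(1-\eta\alpha)\|e\|_{\mathbf M}^2.\tag{6}$$

The first inequality holds because $\langle e^+,s\rangle_{\mathbf M}=\langle e^+,s\rangle\ge0$, by (3) and convexity of $\psi$. The second is co-coercivity, as $\langle e,u\rangle_{\mathbf M}\ge\|u\|_{\mathbf M}^2/(\eta\beta)\ge\|u\|_{\mathbf M}^2$. The third is strong monotonicity. □

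**Proof of Theorem 4.2.** Since $\Pi\mathbf W=\mathbf W$, Assumption 4.1 is Assumption 5.1 with $(\mathbf W,\Pi)$ in place of $(\mathbf K,\mathbf M)$. So (6), with $s=0$ and $u=\eta\mathbf We$, gives $\|Te\|_\Pi^2\le(1-\eta\alpha)\|e\|_\Pi^2$ for every $e$. Apply this $k$ times, using $T\Lambda^*=\Lambda^*$. □

## B Convergence of SDiPGD and SDiP2GD

The chain (6) is valid for any positive semidefinite symmetric bilinear form, provided that

$$e^++s=e-u,\qquad \langle e^+,s\rangle\ge0,\qquad \langle e,u\rangle\ge\|u\|^2,\qquad \langle e,u\rangle\ge\eta\alpha\|e\|^2.\tag{7}$$

Below we condition on the current iterate, and $e,e^+$ are the current and next errors.

**Proof of Theorem 4.5.** Take the form $\mathbb E\langle\cdot,\cdot\rangle_\Pi$, with $s=0$ and $u=\eta\mathbf W_ke$. We have $e^+=e-u$ because $\mathbf W_k\Lambda^*=0$. Since $\mathbb E\langle e,u\rangle_\Pi=\eta\langle e,\mathbf We\rangle$, the hypotheses give the rest of (7). Apply (6), take full expectations and iterate. □

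In the original setting $\mathbf W=\sum_c\mathbf W_c$ is a sum over $m$ cycles, and $\mathbf W_k=m\mathbf W_c$ for a uniformly random $c$. Islamov's Assumption 4.6 gives each $\mathbf W_c$ a nonzero kernel and requires

$$\langle X,\mathbf W_cX\rangle\ge\alpha\|X\|_\Pi^2,\qquad m\|\mathbf W_cX\|_\Pi^2\le\bar\beta\langle X,\mathbf W_cX\rangle_\Pi.$$

The first inequality forces that kernel to be $\operatorname{Span}(\mathbb 1)$. Summing both over $c$ gives our other two hypotheses.

**Proof of Theorem 5.3.** Block multiplication gives $\mathbf G\hat{\mathbf A}=\hat{\mathbf A}\mathbf K$ and $\mathbf{MG}=\mathbf G$. Thus $-\mathbf GY^*=\hat{\mathbf A}S^*=S^*$, with $S^*$ as in Appendix A. Also $S^*\in\partial\psi(Y^*)$, because $Y^*$ and $\Lambda^*$ share their first $n$ rows.

Write $Y^{k+1}+\eta S=Y^k-\eta\tilde{\mathbf G}Y^k$ with $S\in\partial\psi(Y^{k+1})$. Take the form $\mathbb E\langle\cdot,\cdot\rangle_{\mathbf M}$, with $s=\eta(S-S^*)$ and $u=\eta(\tilde{\mathbf G}Y^k-\mathbf GY^*)$. The first two conditions in (7) hold as in Appendix A. The last two follow from (4), since $\mathbb E\langle e,u\rangle_{\mathbf M}=\eta\langle e,\mathbf Ge\rangle$. □

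**Remark B.1.** Islamov's display (34) omits the proximity operator on communication steps, while the original proof includes it. The theorem holds for both versions. Indeed, (4) at $Y=Y^*$ gives $\mathbf G_2Y^*/(1-p)=\mathbf GY^*=-S^*$. The left side vanishes in the first $n$ rows and the right side in the last $n$, so $S^*=\mathbf GY^*=0$. We may therefore take $s=0$ on steps that omit the proximity operator.

## C DiPGD with Halpern iteration

**Proof of Theorem 4.3.** Induction gives $(k+1)\Lambda^k=\sum_{j=0}^kT^j\Lambda^0$. Hence

$$(k+1)(\mathbf I-T)\Lambda^k=(\mathbf I-T^{k+1})(\Lambda^0-\Lambda^*).\tag{8}$$

Co-coercivity implies $\langle X,\mathbf WX\rangle\ge0$, so the proof of Theorem 4.2 applies with $\alpha=0$ and gives $\|TX\|_\Pi\le\|X\|_\Pi$. The right side of (8) thus has $\Pi$-seminorm at most $2\|\Lambda^0-\Lambda^*\|_\Pi$. The left side is fixed by $\Pi$, which proves the bound.

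For optimality, take the directed ring $\mathbf W=\mathbf I-\mathbf C$, with $\mathbf C$ the cyclic shift. Since $\mathbf W^\top\mathbf W=\mathbf W+\mathbf W^\top$, we may use $\beta=2$ and $\eta=1/2$. Let $\Lambda^*=0$ and $\Lambda^0_j=\cos(2\pi j/n)$. This vector is a sum of eigenvectors of $T$ with eigenvalues $\cos(\pi/n)e^{\pm i\pi/n}$. At $k=n-1$, (8) gives

$$(k+1)^2\|\Lambda^k-T\Lambda^k\|^2=\big(1+\cos^n(\pi/n)\big)^2\|\Lambda^0\|^2.$$

The factor tends to $4$ as $n\to\infty$. For $n=6$ it is $(91/64)^2>2$. □

## D Convergence of DiP2GD without Assumption 5.1

**Proof of Theorem 5.4.** The matrices $\mathbf H$ and $\mathbf M$ are symmetric with the same kernel, so they have the same range. If $v=\mathbf W^\top y$ with $y\perp\mathbb 1$, then $v^\top(\mathbf W^\top)^\dagger v=y^\top\mathbf Wy$. By (5), the form $\langle V,\mathbf PV\rangle$ is therefore positive definite on that range. Compactness gives $\gamma>0$ and $\ell<\infty$, and $\langle V,\mathbf PV\rangle\le\|V\|_{\mathbf H^\dagger}\|\mathbf PV\|_{\mathbf H}$ gives $\gamma\le\ell$.

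With $S$ as in Appendix A, put $V=\mathbf H\Lambda^k+S$ and $r=\frac12\|V\|_{\mathbf H^\dagger}^2$. By (3), $\mathbf MV=V$ and $\Lambda^{k+1}-\Lambda^k=-\eta\mathbf PV$. Use the subgradient inequality for $\psi$ at $\Lambda^{k+1}$, and expand the quadratic part of $F$ around $\Lambda^k$. For every $X$ this yields

$$F(X)-F(\Lambda^{k+1})\ge\Big[\langle V,X-\Lambda^k\rangle+\tfrac12\|X-\Lambda^k\|_{\mathbf H}^2\Big]+\Big[\eta\langle V,\mathbf PV\rangle-\tfrac{\eta^2}2\|\mathbf PV\|_{\mathbf H}^2\Big].$$

The second bracket is at least $\frac\eta2\langle V,\mathbf PV\rangle\ge\eta\gamma r$. The first vanishes at $X=\Lambda^k$ and is always at least $-r$. Consequently

$$F(\Lambda^{k+1})\le F(\Lambda^k)-\eta\gamma r,\qquad F(\Lambda^{k+1})\le F(\Lambda^*)+(1-\eta\gamma)r.$$

Adding these with weights $1-\eta\gamma$ and $\eta\gamma$ cancels $r$ and proves the claim. □

## References

H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Second edition, Springer, 2017.

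D. Berg Thomsen, M. Upadhyaya, B. Goujaud, A. Dieuleveut, and A. Taylor. Finding simple proofs for first-order optimization. arXiv:2607.08753, 2026.

A. Beznosikov, E. Gorbunov, H. Berard, and N. Loizou. Stochastic gradient descent-ascent: Unified theory and new efficient methods. *AISTATS*, 2023.

L. Briceño-Arias and N. Pustelnik. Theoretical and numerical comparison of first-order algorithms for cocoercive equations and smooth convex optimization. arXiv:2101.06152, 2021.

H. Hendrikx, F. Bach, and L. Massoulié. An accelerated decentralized stochastic proximal algorithm for finite sums. *NeurIPS*, 2019.

R. Islamov. Gossip algorithms over directed graphs using preconditioned gradient descent. Report, August 2022.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

F. Lieder. On the convergence rate of the Halpern-iteration. *Optimization Letters*, 15:405–418, 2021.

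N. Loizou, H. Berard, G. Gidel, I. Mitliagkas, and S. Lacoste-Julien. Stochastic gradient descent-ascent and consensus optimization for smooth games: Convergence analysis under expected co-coercivity. arXiv:2107.00052, 2021.

Z.-Q. Luo and P. Tseng. Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. *SIAM Journal on Optimization*, 2:43–54, 1992.

C. H. J. Pang. Linear convergence of a dual optimization formulation for distributed optimization on directed graphs with unreliable communications. arXiv:1811.11380, 2018.

E. K. Ryu, R. Hannah, and W. Yin. Scaled relative graph: Nonexpansive operators via 2D Euclidean geometry. arXiv:1902.09788, 2019.

R. Wittmann. Approximation of fixed points of nonexpansive mappings. *Archiv der Mathematik*, 58:486–491, 1992.
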